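\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\T}{\mathsf T}
\newcommand{\cP}{\mathcal P}
\newcommand{\bL}{\boldsymbol\Lambda}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\bS}{\boldsymbol\Sigma}

\title{A Short Derivation of the Exact Covariance\\ of Sample L-Comoments}
\author{Claude}
\date{Autonomous unpublished manuscript}

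\begin{document}
\maketitle

\begin{abstract}
L-comoments measure dependence by weighting one variable with a polynomial in the rank of another. Seenoi and Park recently expressed the exact joint covariance of the second and third sample L-comoments through closed-form conditional kernels, each found by its own case analysis. We give a short, self-contained proof that covers every order. The L-comoment kernel is written through the polar form of a Legendre polynomial, evaluated at comparison indicators. This form is affine in each indicator, so conditioning only replaces indicators by their means. The same representation shortens the calculation under independence and reduces the quadratic-time unbiased covariance estimator to a double sum with one running counter. That algorithm needs only linear memory and includes the fourth order, which had been left open.
\end{abstract}

\section{Introduction}\label{sec:intro}
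L-moments describe a distribution by contrasts of expected order statistics \citep{Hosking1990}. Their multivariate counterparts, the L-comoments of \citet{SerflingXiao2007}, are applied to short hydrological records \citep{ChebanaOuarda2007}, for which the covariance of the estimators is wanted at the actual sample size.

In the univariate case, this covariance and an unbiased estimator of it were found by \citet{ElamirSeheult2004}. \citet{SeenoiPark2026} treated L-comoments of orders two and three in both directions. Their main result, Theorem~3.1 with the kernel formulas of their Section~3.1, has two ingredients. One is the overlap identity of \citet{Hoeffding1948}, which holds for all U-statistics and which they cite. The other is the closed form of three conditional kernels, without which the covariance cannot be evaluated. Most of the work lies in the second ingredient: for each kernel, they list the positions that the unobserved pairs can take among the observed ones and collect coefficients. We know of no other derivation of their result.

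We replace these calculations by one identity, Proposition~\ref{prop:polar}. For order three it says only that $6uv-3u-3v+1$ takes the values $1,-2,1$ at $(0,0),(0,1),(1,1)$. It has three consequences.
\begin{description}[leftmargin=0pt,font=\normalfont\itshape,itemsep=2pt]
\item[First,] the means and all conditional kernels, of all orders, follow from one substitution. With the overlap identity, which we prove in a few lines, this gives the explicit covariance (Theorem~\ref{thm:main} and Corollary~\ref{cor:23}). The proof needs no case analysis, no distribution theory of concomitants, and no quoted result on U-statistics or L-moments.
\item[Second,] the covariance under independence follows for all orders without evaluating power sums (Theorem~\ref{thm:indep}).
\item[Third,] the unbiased covariance estimator can be evaluated in $O(n^2)$ time without inclusion--exclusion or two-dimensional tables (Theorem~\ref{thm:fast}). This holds for any fixed orders, and so answers the question about order four in Remark~4.7 of \citet{SeenoiPark2026}.
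\end{description}

The tools are classical. Polar forms, or blossoms, are standard in spline theory since the work of de Casteljau; see \citet{Ramshaw1989}. Proposition~\ref{prop:polar} recasts the known equivalence between the direct and the probability-weighted-moment forms of sample L-moments \citep{LandwehrEtAl1979,Hosking1990,Wang1996,HoskingBalakrishnan2015}. \citet{Hoeffding1948} already wrote the kernels of rank correlations as products of comparisons and integrated them factor by factor. Our proof of the overlap identity is also his counting argument, and we claim no new idea for that step. What we simplify is the part that is specific to L-comoments.

Section~\ref{sec:defs} gives the definitions and the polar representation, and Section~\ref{sec:cov} proves the covariance formulas. Section~\ref{sec:fast} treats estimation. Section~\ref{sec:discussion} compares the proofs, Section~\ref{sec:conclusion} concludes, and the appendix works through a small example.

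\section{Directional L-comoments and their kernels}\label{sec:defs}

\subsection{Definitions}
Throughout, $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, are independent copies of a pair $(X,Y)$ with continuous marginal distribution functions $F_X,F_Y$ and with $\E(X^2+Y^2)<\infty$. The dependence between $X$ and $Y$ is arbitrary. Ties have probability zero and are excluded.

We write $(t)_k=t(t-1)\cdots(t-k+1)$, with $(t)_0=1$. A \emph{$k$-tuple} is an ordered list of $k$ distinct indices. Among the $(N)_k$ such tuples from a set of size $N$, the number with exactly $c$ entries in a given subset of size $G$ is
\begin{equation}\label{eq:count}
\binom kc(G)_c(N-G)_{k-c},
\end{equation}
as one sees by first choosing the positions of those entries.

The shifted Legendre polynomials are
\begin{equation}\label{eq:legendre}
P_k(u)=\frac1{k!}\frac{d^k}{du^k}\{u^k(u-1)^k\}=\sum_{r=0}^kp_{k,r}u^r .
\end{equation}
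Thus $P_0=1$, $P_1(u)=2u-1$, and $P_2(u)=6u^2-6u+1$.

\begin{definition}[Population and sample L-comoments]\label{def:lcom}
For $m\ge1$, let $\lambda_m^{[XY]}=\E[XP_{m-1}\{F_Y(Y)\}]$. Given pairs $z_i=(x_i,y_i)$, $i=1,\ldots,m$, list their $x$ values as $x_{[1]},\ldots,x_{[m]}$ in increasing order of $y$. The kernel of order $m$ is
\begin{equation}\label{eq:kernel}
H_m^{[XY]}(z_1,\ldots,z_m)=\frac1m\sum_{r=0}^{m-1}(-1)^{m-1-r}\binom{m-1}r x_{[r+1]} .
\end{equation}
For $n\ge m$, the sample L-comoment $\widehat\lambda_m^{[XY]}$ is the average of $H_m^{[XY]}(Z_I)$ over all $m$-tuples $I$ from $\{1,\ldots,n\}$, where $Z_I=(Z_i)_{i\in I}$.
\end{definition}

For $m=2,3$ the kernels are $(x_{[2]}-x_{[1]})/2$ and $(x_{[1]}-2x_{[2]}+x_{[3]})/3$. Each kernel is square integrable and symmetric, so averaging over tuples is the same as averaging over subsets. The directions $[YX]$, $[XX]$, and $[YY]$ are defined by using $(Y,X)$, $(X,X)$, and $(Y,Y)$ in place of $(X,Y)$. The last two give the marginal L-moments $\lambda_m(X)$ and $\lambda_m(Y)$. The letters $a,b$ denote any of the four directions, and formulas stated for $[XY]$ transfer to the others by the same replacement.

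\subsection{Polar representation of the kernels}
A polynomial is \emph{multiaffine} if it has degree at most one in each variable. A symmetric multiaffine polynomial in $u_1,\ldots,u_k$ is a linear combination of the elementary symmetric polynomials $e_0,\ldots,e_k$. Since $e_r(u,\ldots,u)=\binom kru^r$, it is determined by its values on the diagonal $u_1=\cdots=u_k$. The one that equals $P_k$ on the diagonal is the \emph{polar form}
\begin{equation}\label{eq:polar}
\cP_k(u_1,\ldots,u_k)=\sum_{r=0}^kp_{k,r}\binom kr^{-1}e_r(u_1,\ldots,u_k).
\end{equation}
In particular,
\begin{equation}\label{eq:polar12}
\cP_0=1,\qquad \cP_1(u)=2u-1,\qquad \cP_2(u,v)=6uv-3u-3v+1 .
\end{equation}

\begin{proposition}[Polar representation]\label{prop:polar}
For every $m\ge1$,
\begin{equation}\label{eq:key}
H_m^{[XY]}(z_1,\ldots,z_m)=\frac1m\sum_{i=1}^m x_i\,\cP_{m-1}\bigl(\ind(y_j<y_i):j\ne i\bigr).
\end{equation}
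\end{proposition}
\begin{proof}
Put $k=m-1$. Exactly $r$ pairs have a smaller $y$ value than the pair carrying $x_{[r+1]}$. We must therefore show that $\cP_k$ equals $(-1)^{k-r}\binom kr$ at a vector of $r$ ones and $k-r$ zeros. For $m\le3$ this can be read from \eqref{eq:polar12}. In general, the symmetric multiaffine polynomial
\[
\sum_{S\subseteq\{1,\ldots,k\}}(-1)^{k-|S|}\binom k{|S|}\prod_{j\in S}u_j\prod_{j\notin S}(1-u_j)
\]
has the required values. Its diagonal is $\sum_r\binom kr^2u^r(u-1)^{k-r}$, which is $P_k(u)$ by the Leibniz rule applied to \eqref{eq:legendre}. Hence it is $\cP_k$.
\end{proof}

\section{Exact covariance at every sample size}\label{sec:cov}
For $0\le c\le m$, the conditional kernel is
\[
M_{m,c}^a(z_1,\ldots,z_c)=\E\{H_m^a(z_1,\ldots,z_c,Z_{c+1},\ldots,Z_m)\}.
\]
For $0\le c\le\min(m,s)$, put
\[
\Gamma_{ms,c}^{ab}=\Cov\{M_{m,c}^a(Z_1,\ldots,Z_c),\,M_{s,c}^b(Z_1,\ldots,Z_c)\},
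\]
so that $\Gamma_{ms,0}^{ab}=0$. For $0\le d\le m-1$, let
\[
\pi_m(y\mid v_1,\ldots,v_d)=\cP_{m-1}\bigl(\ind(v_1<y),\ldots,\ind(v_d<y),F_Y(y),\ldots,F_Y(y)\bigr),
\]
where $F_Y(y)$ fills the last $m-1-d$ places.

\begin{theorem}[Explicit joint covariance for all orders]\label{thm:main}
For $1\le m,s\le n$ and any directions $a,b$,
\begin{equation}\label{eq:cov}
\Cov(\widehat\lambda_m^a,\widehat\lambda_s^b)
=\sum_{c=1}^{\min(m,s)}\binom mc\frac{(s)_c(n-s)_{m-c}}{(n)_m}\,\Gamma_{ms,c}^{ab}.
\end{equation}
For $0\le c\le m$, the conditional kernels are
\begin{equation}\label{eq:M}
\begin{aligned}
M_{m,c}^{[XY]}(z_1,\ldots,z_c)
={}&\frac1m\sum_{i=1}^c x_i\,\pi_m(y_i\mid y_j:j\le c,\ j\ne i)\\
&+\frac{m-c}m\,\E\{X\pi_m(Y\mid y_1,\ldots,y_c)\},
\end{aligned}
\end{equation}
where the last term is absent if $c=m$. In particular, $\E(\widehat\lambda_m^a)=\lambda_m^a$.
\end{theorem}
\begin{proof}
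Put $Z_{c+1},\ldots,Z_m$ in the last $m-c$ places of \eqref{eq:key}, and condition the $i$th term on the $i$th pair. The indicators that remain random are independent with mean $F_Y(y_i)$. Because $\cP_{m-1}$ is multiaffine, taking the expectation replaces each of them by this mean. The terms with $i\le c$ give the sum in \eqref{eq:M}, and the $m-c$ other terms give its second line. For $c=0$ the formula reads $M_{m,0}^{[XY]}=\lambda_m^{[XY]}$, which is unbiasedness.

By bilinearity, the left side of \eqref{eq:cov} is the average of $\Cov\{H_m^a(Z_I),H_s^b(Z_J)\}$ over all $m$-tuples $I$ and $s$-tuples $J$. If $I$ and $J$ share $c$ indices, this covariance is $\Gamma_{ms,c}^{ab}$, since each unshared pair occurs in only one of the two symmetric kernels and can be integrated out there. For every $J$, the number of such $I$ is $\binom mc(s)_c(n-s)_{m-c}$ by \eqref{eq:count}, out of $(n)_m$ in all.
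\end{proof}

\subsection{Orders two and three}
The result of \citet{SeenoiPark2026} is a special case. To state it in their notation, let
$\widehat\bL=(\widehat\lambda_2^{[XY]},\widehat\lambda_2^{[YX]},\widehat\lambda_3^{[XY]},\widehat\lambda_3^{[YX]})^\T$,
and let $\bG_{ms,c}$ be the $2\times2$ matrix of the $\Gamma_{ms,c}^{ab}$ with $a,b\in\{[XY],[YX]\}$. Write $U=F_Y(Y)$, $u_y=F_Y(y)$, and
\begin{align*}
\mu_X&=\E(X),& Q_X(y)&=\E\{X\ind(Y\le y)\},\\
K_X&=\E\{XUP_2'(U)\},& R_X(y)&=\E\{XP_2'(U)\ind(Y\ge y)\}.
\end{align*}

\begin{corollary}[Theorem~3.1 and the conditional kernels of Seenoi and Park]\label{cor:23}
For $n\ge3$,
\[
\Cov(\widehat\bL)=\begin{pmatrix}\bS_{22,n}&\bS_{23,n}\\ \bS_{23,n}^\T&\bS_{33,n}\end{pmatrix},
\]
with
\begin{align*}
(n)_2\,\bS_{22,n}&=4(n-2)\bG_{22,1}+2\bG_{22,2},\\
(n)_2\,\bS_{23,n}&=6(n-3)\bG_{23,1}+6\bG_{23,2},\\
(n)_3\,\bS_{33,n}&=9(n-3)(n-4)\bG_{33,1}+18(n-3)\bG_{33,2}+6\bG_{33,3}.
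\end{align*}
The conditional kernels are $M_{m,m}^a=H_m^a$ and
\begin{align*}
2M_{2,1}^{[XY]}(x,y)&=x(2u_y-1)+\mu_X-2Q_X(y),\\
3M_{3,1}^{[XY]}(x,y)&=xP_2(u_y)+2\lambda_3^{[XY]}+R_X(y)-K_X,\\
3M_{3,2}^{[XY]}(z_\ell,z_h)&=(1-3u_\ell)x_\ell+(3u_h-2)x_h+\mu_X-3\{Q_X(y_h)-Q_X(y_\ell)\},
\end{align*}
where $y_\ell<y_h$, $u_\ell=F_Y(y_\ell)$, and $u_h=F_Y(y_h)$.
\end{corollary}
\begin{proof}
The blocks are \eqref{eq:cov} for $(m,s)=(2,2),(2,3),(3,3)$. The kernels are \eqref{eq:M} with \eqref{eq:polar12} inserted. For $M_{3,1}$, use $2\cP_2(t,U)=2P_2(U)+(t-U)P_2'(U)$ with $t=\ind(y<Y)$. For $M_{3,2}$, use $\cP_2(0,u)=1-3u$, $\cP_2(1,u)=3u-2$, and $\cP_2(t,t')=1-3(t-t')$ for indicators $t\ge t'$.
\end{proof}

\begin{remark}[Other orders]
Order one gives the sample means, so Theorem~\ref{thm:main} also contains the $6\times6$ covariance matrix of the means and $\widehat\bL$. All conditional kernels of order four are obtained from \eqref{eq:M} with
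\[
\cP_3(u,v,w)=20uvw-10(uv+uw+vw)+4(u+v+w)-1 .
\]
\end{remark}

This completes the proof of the main result. The remaining results are further uses of \eqref{eq:key}.

\subsection{Rank weights and independent margins}
Let $g_k^{[XY]}(z_0,\ldots,z_k)=x_0\prod_{j=1}^k\ind(y_j<y_0)$. Substituting \eqref{eq:polar} into \eqref{eq:key} gives
\begin{equation}\label{eq:monomial}
H_m^a(Z_I)=\sum_{k=0}^{m-1}\frac{p_{m-1,k}}{(m)_{k+1}}\sum_{I'}g_k^a(Z_{I'}),
\end{equation}
where $I'$ runs over the $(k+1)$-tuples drawn from $I$. On averaging over $I$, all $(k+1)$-tuples from the sample receive the same weight. Let $X_{[q:n]}$ be the $X$ value of the pair with $Y$-rank $q$. This pair is the first entry of $(q-1)_k$ tuples whose other entries all have smaller $Y$-rank. We thus recover the usual weighted sum
\begin{equation}\label{eq:weights}
\widehat\lambda_m^{[XY]}=\sum_{q=1}^nw_{m,q}X_{[q:n]},\qquad
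w_{m,q}=\sum_{k=0}^{m-1}p_{m-1,k}\frac{(q-1)_k}{(n)_{k+1}} .
\end{equation}

For $m,s\le3$, the next statement is Theorem~3.4 of \citet{SeenoiPark2026}, who also record the case of order four. Its proof rederives two known facts: the orthogonality of the weights, which are discrete Legendre polynomials \citep{NeumanSchonbach1974}, and the second moments of linear permutation statistics \citep{WaldWolfowitz1944}. We use the standard relation $\int_0^1P_j(u)P_k(u)\,du=\ind(j=k)/(2k+1)$.

\begin{theorem}[Independent margins]\label{thm:indep}
If $X$ and $Y$ are independent and $2\le m,s\le n$, then
\begin{align*}
\Cov(\widehat\lambda_m^{[XY]},\widehat\lambda_s^{[XY]})&=\ind(m=s)\,\frac{(n+m-1)_{m-1}}{(2m-1)(n)_m}\Var(X),\\
\Cov(\widehat\lambda_m^{[XY]},\widehat\lambda_s^{[YX]})&=\frac{\lambda_s(X)\lambda_m(Y)}{n-1}.
\end{align*}
\end{theorem}
\begin{proof}
\emph{Step 1 (the weights).} Unbiasedness in the direction $[XY]$ used the continuity of $F_Y$ only. Apply it to the pair $(U^d,U)$, with $U$ uniform on $(0,1)$ and $0\le d\le k=m-1$. The $q$th uniform order statistic has $d$th moment $(q+d-1)_d/(n+d)_d$, so
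\[
\sum_{q=1}^nw_{m,q}(q+d-1)_d=(n+d)_d\int_0^1u^dP_k(u)\,du
=\ind(d=k)\,\frac{(n+k)_k}{(2k+1)p_{k,k}} .
\]
The case $d=0$ shows that the vector $w_m=(w_{m,q})_q$ sums to zero. By \eqref{eq:weights}, $w_{s,q}$ is a polynomial in $q$ of degree $s-1$ with leading coefficient $p_{s-1,s-1}/(n)_s$. Taking $s\le m$ without loss of generality and expanding it in the monic polynomials $(q+d-1)_d$ gives
\begin{equation}\label{eq:orth}
\langle w_m,w_s\rangle=\ind(m=s)\,\frac{(n+m-1)_{m-1}}{(2m-1)(n)_m}.
\end{equation}

\emph{Step 2 (the pairing).} Condition on the order statistics of both margins, and center them as $\xi_q=X_{q:n}-\overline X$ and $\eta_q=Y_{q:n}-\overline Y$. By independence, the permutation $\sigma$ that sends $X$-ranks to $Y$-ranks is still uniform. For vectors $u,v$ with zero sum, put $L(u,v)=\sum_qu_qv_{\sigma(q)}$. This has mean zero, and
\[
\widehat\lambda_m^{[XY]}=L(\xi,w_m),\qquad \widehat\lambda_s^{[YX]}=L(w_s,\eta).
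\]
If $u',v'$ also have zero sum, then $\E_\sigma(v_{\sigma(q)}v'_{\sigma(r)})=\langle v,v'\rangle\{\ind(q=r)-1/n\}/(n-1)$, and hence
\[
\E_\sigma\{L(u,v)L(u',v')\}=\frac{\langle u,u'\rangle\langle v,v'\rangle}{n-1}.
\]
The two covariances are therefore the expectations of $\langle\xi,\xi\rangle\langle w_m,w_s\rangle/(n-1)$ and of $\widehat\lambda_s^{[XX]}\widehat\lambda_m^{[YY]}/(n-1)$. For the first, use $\E\langle\xi,\xi\rangle=(n-1)\Var(X)$ and \eqref{eq:orth}. In the second, the two factors are independent and unbiased.
\end{proof}

\section{Unbiased covariance estimation and its computation}\label{sec:fast}
For $n\ge m+s$, let $D_{ms}^{ab}$ be the average of $H_m^a(Z_I)H_s^b(Z_J)$ over all $m$-tuples $I$ and $s$-tuples $J$ with no common index. Each product has mean $\lambda_m^a\lambda_s^b$, so
\[
\widehat C_{ms}^{ab}=\widehat\lambda_m^a\widehat\lambda_s^b-D_{ms}^{ab}
\]
is unbiased for $\Cov(\widehat\lambda_m^a,\widehat\lambda_s^b)$. This standard construction \citep[see][]{WangLindsay2014} is the estimator of \citet{SeenoiPark2026}. Their Proposition~5.1 evaluates it for $m,s\le3$ in $O(n^2)$ time and $O(n^2)$ memory. We follow instead the univariate approach of \citet{ElamirSeheult2004} and find the coefficient of each product of two observed values.

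For a direction $a$, let $V_i^a$ be the value of its first variable and $\rho_i^a$ the rank of its second variable in the $i$th pair. For example, $V_i^{[XY]}=X_i$, and $\rho_i^{[XY]}$ is the rank of $Y_i$. For $i\ne j$, put
\begin{gather*}
\alpha_{ij}=\rho_i^a-1-\ind(\rho_j^a<\rho_i^a),\qquad
\beta_{ij}=\rho_j^b-1-\ind(\rho_i^b<\rho_j^b),\\
\gamma_{ij}=\#\{t:\rho_t^a<\rho_i^a,\ \rho_t^b<\rho_j^b\}.
\end{gather*}

\begin{theorem}[Quadratic-time evaluation for all orders]\label{thm:fast}
For $m,s\ge1$ and $n\ge m+s$,
\begin{equation}\label{eq:D}
D_{ms}^{ab}=\sum_{i\ne j}V_i^aV_j^b\sum_{k=0}^{m-1}\sum_{l=0}^{s-1}
\frac{p_{m-1,k}\,p_{s-1,l}}{(n)_{k+l+2}}\,N_{kl}(\alpha_{ij},\beta_{ij},\gamma_{ij}),
\end{equation}
where
\[
N_{kl}(\alpha,\beta,\gamma)=\sum_{c=0}^k\binom kc(\gamma)_c(\alpha-\gamma)_{k-c}(\beta-c)_l .
\]
For fixed $m$ and $s$, the estimator $\widehat C_{ms}^{ab}$ can be computed with $O(n^2)$ arithmetic operations and $O(n)$ memory.
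\end{theorem}
\begin{proof}
Expand both kernels by \eqref{eq:monomial}. By symmetry in the indices, the factor multiplying $p_{m-1,k}p_{s-1,l}$ is the average of $g_k^a(Z_{I'})g_l^b(Z_{J'})$ over all $(n)_{k+l+2}$ choices of disjoint tuples $I',J'$ of lengths $k+1$ and $l+1$.

Fix their first entries $i$ and $j$. The product equals $V_i^aV_j^b$ if the other entries of $I'$ lie in $A=\{t\ne j:\rho_t^a<\rho_i^a\}$ and the other entries of $J'$ lie in $B=\{t\ne i:\rho_t^b<\rho_j^b\}$. Otherwise it is zero. The sets $A$, $B$, and $A\cap B$ have sizes $\alpha_{ij}$, $\beta_{ij}$, and $\gamma_{ij}$. A $k$-tuple from $A$ with $c$ entries in $B$ leaves $(\beta_{ij}-c)_l$ choices for the $l$-tuple from $B$. By \eqref{eq:count}, the total number of choices is $N_{kl}$, which proves \eqref{eq:D}.

After sorting, the sample L-comoments are given by \eqref{eq:weights}, and each $\alpha_{ij}$ and $\beta_{ij}$ takes constant time. For fixed $i$, set a counter to zero and visit all $j$ in increasing order of $\rho_j^b$, adding $\ind(\rho_j^a<\rho_i^a)$ to the counter on leaving $j$. On arrival at $j$, the counter equals $\gamma_{ij}$. Thus each term $(i,j)$ of \eqref{eq:D} takes constant time, and only the data, the ranks, and the sorted orders are stored.
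\end{proof}

\section{Discussion}\label{sec:discussion}
Table~\ref{tab:compare} sets the two derivations side by side. Its first three rows concern the main result. The saving comes from the form of the kernel. In \eqref{eq:kernel}, every pair affects the positions of the others, so integrating out a pair calls for a list of cases. In \eqref{eq:key}, another pair affects the $i$th term through a single indicator, and it does so affinely.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two derivations. Appendix numbers refer to \citet{SeenoiPark2026}.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
Step & Seenoi and Park & This paper (all orders)\\
\midrule
Overlap identity & Cited & Proved, by Hoeffding's count\\ \addlinespace
Conditional kernels & Three separate case analyses (B.4--B.6) & One substitution in \eqref{eq:key}\\ \addlinespace
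Kernel means & Expected concomitants and one identity per order (B.1) & The case $c=0$ of that substitution\\ \addlinespace
Independence & Power sums, and a second argument for opposite directions (B.7) & Unbiasedness and one permutation identity\\ \addlinespace
Fast estimator & Inclusion--exclusion, nine rank rectangles, and six prefix tables (C) & One count and one running counter\\
\bottomrule
\end{tabularx}
\end{table}

Like \citet{SeenoiPark2026}, we require independent pairs and exclude ties. We have not revisited their canonical decomposition, their asymptotic results, or their eigenvalue corrections. Those apply unchanged, since the estimators are the same. Theorem~\ref{thm:fast} counts arithmetic operations, and we have not studied running times or rounding errors.

\section{Conclusion}\label{sec:conclusion}
Once the L-comoment kernel is written through the polar form of a Legendre polynomial, its conditional kernels are obtained by replacing indicators with their means. Together with an elementary count, this proves the explicit covariance theorem of \citet{SeenoiPark2026} under its original assumptions and for every order. The same two tools give the unbiased covariance estimator in quadratic time and linear memory.

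\appendix
\section{A numerical example}
Take the four pairs $(1,2),(2,1),(3,4),(5,3)$, with $m=s=2$, $a=[XY]$, and $b=[YX]$. On the index sets $12,13,14,23,24,34$, the values of $2H_2^{[XY]}$ are $-1,2,4,1,3,-2$, and those of $2H_2^{[YX]}$ are $-1,2,1,3,2,-1$. Matching each set with its complement gives
\[
D_{22}^{ab}=\frac{1+4+12+1+6+2}{24}=\frac{13}{12}.
\]
In \eqref{eq:D}, the coefficient of $X_iY_j$ is $\{1-\alpha_{ij}-\beta_{ij}+2(\alpha_{ij}\beta_{ij}-\gamma_{ij})\}/12$ for $i\ne j$. That formula therefore gives the same value:
\[
\frac1{12}\,(1,2,3,5)
\begin{pmatrix}0&1&-1&0\\1&0&0&-1\\-1&0&0&1\\0&-1&1&0\end{pmatrix}
\begin{pmatrix}2\\1\\4\\3\end{pmatrix}=\frac{13}{12}.
\]

\end{document}
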